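# Computing the Fuzzy Partition of the Greatest Gödel Auto-Bisimulation in Time $O(\min\{(m+n)\log(k+1),\,n^2\})$ over a Fixed Signature

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Gödel semantics, the greatest fuzzy auto-bisimulation of a finite fuzzy labeled graph can be stored as a tree, called its fuzzy partition. For a fixed signature, Nguyen showed how to compute this tree in time $O((m\log l+n)\log n)$, where the graph has $n$ vertices, $m$ non-zero edges and $l$ distinct edge degrees.

We lower this bound to $O(\min\{(m+n)\log(k+1),\,n^2\})$, where $k\le n$ is the number of leaves of the tree. The algorithms are deterministic and only copy and compare fuzzy degrees. Among such algorithms, the bound is worst-case optimal for $m=O(n)$ and for $m=\Theta(n^2)$. On dense graphs it is below the Paige–Tarjan bound for crisp bisimulation. It follows that the greatest Gödel fuzzy bisimulation between two fuzzy graphs over a fixed signature, with $n$ vertices in total, can be computed in time $O(n^2)$. We also give bounds for signatures that are part of the input.

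## 1. Introduction

A fuzzy labeled graph assigns degrees from $[0,1]$ to its edges and to the properties of its vertices. It is a common format for fuzzy transition systems, fuzzy Kripke models and interpretations in fuzzy description logics. Its greatest fuzzy auto-bisimulation gives each pair of vertices the degree to which they behave alike.

Under the Gödel semantics, the vertices that are alike to a degree above a threshold form equivalence classes, and these classes split as the threshold rises. The whole relation is therefore described by a tree of size $O(n)$. This work is about the time needed to build that tree. Unless stated otherwise, the bounds in this section are for a fixed set of labels.

### 1.1. Related Work

Ćirić et al. [7] gave algorithms for the greatest bisimulations between fuzzy automata. Nguyen and Tran [17] obtained the bound $O((m+n)n)$ under the Gödel semantics. Nguyen [15] introduced the tree-shaped fuzzy partitions used here and computed them in time $O((m\log l+n)\log n)$. From this he derived the bound $O(m\log l\log n+n^2)$ for the greatest fuzzy bisimulation between two graphs. These are the best earlier bounds that we know of, and the first is still the one reported in the 2026 paper [16].

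For crisp graphs, Paige and Tarjan [18] obtained $O((m+n)\log n)$ by using the smaller-half rule of Hopcroft [12]. Valmari [21] achieved this bound for arbitrary sets of edge labels. Berkholz et al. [2] and Groote et al. [11] proved matching lower bounds for certain classes of partition refinement algorithms. Their hard instances are sparse, so they leave room for improvement on dense graphs. For doubly lexical ordering, another problem treated in [18], such an improvement was found by Spinrad [20].

### 1.2. Motivation and Our Contributions

The algorithm of [15] sorts all the degrees, keeps them in ordered maps, and may scan an edge $\log n$ times. On a dense graph with many degrees, each of these can alone cost $n^2\log n$. We avoid all three on dense graphs, and the first two on all graphs.

Suppose the graph has $a\ge1$ edge labels and $b$ vertex labels. Let $N$ be the length of its description by lists, and let $k$ be the number of leaves of the output. We give two deterministic algorithms for the fuzzy partition under the Gödel semantics:

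- one that runs in time $O(N\log(k+1))$ (Theorem 5.4);
- one that runs in time $O(an^2+bn)$, which is linear in the length of the description by matrices (Theorem 6.4).

Both assume that vertices and labels are numbered and that two degrees can be compared in constant time. For a fixed signature, the results compare with [15] as follows.

| Problem | Nguyen [15] | This work |
|---|---|---|
| Fuzzy partition | $O((m\log l+n)\log n)$ | $O(\min\{(m+n)\log(k+1),\,n^2\})$ |
| Fuzzy bisimulation between two graphs | $O(m\log l\log n+n^2)$ | $O(n^2)$ |

When $l=n^{\Omega(1)}$, the bound for the first problem drops by a factor of order at least $\log n$ for $m\ge n$, and at least $\log^2 n$ for $m=\Theta(n^2)$. Proposition 6.6 gives matching lower bounds in the comparison model for $m=O(n)$ and for $m=\Theta(n^2)$. We are not aware of an earlier $O(n^2)$ bound even for crisp graphs.

Refining a partition under a rising threshold is the approach of [15]. Our first algorithm combines it with the counters of [18], a weighted smaller-half rule (see [19]), and bisection at medians, as used for bottleneck problems [6].

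The second algorithm is the main contribution. It uses forward-only pointers like those of Bessière's arc-consistency algorithm [3], selection from heaps [10, 13], and the blind search of Patricia tries and string B-trees [14, 8, 9]. The new ingredient is a bounded look-ahead, which reduces the whole computation to $O(n)$ vectors of length $n$ that are generated online. We then compare vertices on these vectors without sorting their entries.

### 1.3. The Structure of This Work

Section 2 fixes the notation and the model of computation, and Section 3 deals with fuzzy partitions. Section 4 gives a skeleton shared by both algorithms. Sections 5 and 6 implement it for sparse and for dense graphs. Section 7 treats bisimulations between two graphs, and Section 8 concludes.

## 2. Preliminaries

The members of a crisp partition are called its *components*. Logarithms are binary unless a base is shown.

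### 2.1. Fuzzy Sets and Operators

For $\alpha,\beta\in[0,1]$, put $\alpha\otimes\beta=\min\{\alpha,\beta\}$. Let $\alpha\Leftrightarrow\beta$ be $1$ if $\alpha=\beta$, and $\min\{\alpha,\beta\}$ otherwise. A number $\tau\in[0,1)$ *separates* $\alpha$ and $\beta$ if exactly one of them exceeds $\tau$. With the convention $\min\emptyset=1$,

$$(\alpha\Leftrightarrow\beta)=\min\{\tau \mid \tau\text{ separates }\alpha\text{ and }\beta\}.\tag{1}$$

A *fuzzy equivalence* on $V$ is a symmetric function $F:V\times V\to[0,1]$ with $F(x,x)=1$ and $F(x,y)\otimes F(y,z)\le F(x,z)$ for all $x,y,z$. For $t\in[0,1)$, the condition $F(x,x')>t$ defines a crisp equivalence. Its classes form the *$t$-cut partition* of $F$.

### 2.2. Fuzzy Bisimulations

A *fuzzy graph* is a tuple $G=\langle V,E,L,\Sigma_V,\Sigma_E\rangle$, where $V\neq\emptyset$, $\Sigma_V$ and $\Sigma_E$ are finite sets, $E:V\times\Sigma_E\times V\to[0,1]$, and $L:V\to(\Sigma_V\to[0,1])$. Its *signature* is $\langle\Sigma_V,\Sigma_E\rangle$. An *edge* is a triple $\langle x,r,y\rangle$ whose *degree* $E(x,r,y)$ is positive.

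**Definition 2.1.** Let $G$ and $G'$ be fuzzy graphs with the same signature. A function $F:V\times V'\to[0,1]$ is a *fuzzy bisimulation* between them if, for all values of the free variables,

$$F(x,x')\le(L(x)(p)\Leftrightarrow L'(x')(p)),\tag{2}$$

$$\exists y'\in V'\ \big(F(x,x')\otimes E(x,r,y)\le E'(x',r,y')\otimes F(y,y')\big),\tag{3}$$

$$\exists y\in V\ \big(F(x,x')\otimes E'(x',r,y')\le E(x,r,y)\otimes F(y,y')\big).\tag{4}$$

If $G'=G$, then $F$ is a *fuzzy auto-bisimulation* of $G$.

Every finite fuzzy graph has a greatest fuzzy auto-bisimulation, and it is a fuzzy equivalence (see [15, Section 2]). We denote it by $Z$, and its $t$-cut partition by $\mathbb P_t$. We write $k$ for the number of classes of the relation $Z(x,x')=1$.

### 2.3. The Model of Computation

Let $n=|V|$, $a=|\Sigma_E|\ge1$ and $b=|\Sigma_V|$, and let $m$ be the number of edges. The input lists the non-zero values of $E$ and $L$. Let $N$ be the number of these values plus $n+a+b$. For a fixed signature, $N=O(m+n)$.

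We use a random-access machine with words of $O(\log N)$ bits. A degree can only be copied, or compared with another degree or with $0$ or $1$, each in constant time. Vertices and labels are numbered consecutively. (Translating arbitrary names into numbers would cost an additional $O(N\log N)$.)

We use three known tools.

- **Medians** [4]. A median of $j$ items can be found in time $O(j)$.
- **Selection from sorted sequences** ([10]; [13, Theorems 3.3 and 4.1]). The $j$-th smallest item of $s$ non-decreasing sequences, counted with multiplicity, can be found deterministically in time $O(s+j)$. The algorithm treats the sequences as paths in a heap and reaches an item only from its predecessor. It therefore suffices that each next item can be generated in constant time.
- **Grouping** (cf. [5]). After $O(N)$ initialization, items carrying a constant number of integer keys of size $O(N)$ can be grouped by equal keys in time linear in the number of items. One distributes them into buckets by one key at a time and keeps a list of the non-empty buckets.

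## 3. Fuzzy Partitions

Consider a rooted tree whose nodes are non-empty subsets of $V$. The root is $V$, and each inner node has at least two children, which partition it. Inner nodes have degrees in $[0,1)$ and leaves have degree $1$. Only the leaves store their elements. The tree *represents* the function that maps $\langle x,x'\rangle$ to the degree of the lowest node containing $x$ and $x'$.

Such a tree is a *fuzzy partition* if degrees strictly increase from parent to child. Every fuzzy equivalence on $V$ is represented by exactly one fuzzy partition [15, Section 3]. The fuzzy partition of $Z$ has $k$ leaves.

We call such a tree a *split tree* if it is binary and degrees do not decrease from parent to child.

**Lemma 3.1.** *A split tree represents a fuzzy equivalence $F$. The $t$-cut partition of $F$ consists of the topmost nodes of degree greater than $t$. The fuzzy partition of $F$ can be obtained from the split tree in time $O(n)$.*

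*Proof.* By the monotonicity of degrees, $F(x,x')>t$ iff some node of degree greater than $t$ contains both vertices. The topmost such nodes partition $V$. Thus every cut is an equivalence, which gives the first two assertions. For the third, merge each inner node into its parent whenever they have the same degree. This takes one traversal and preserves the represented function. ∎

## 4. The Skeleton of the Algorithms

For a non-empty set $Y\subseteq V$, put

$$E(x,r,Y)=\max_{y\in Y}E(x,r,y),\qquad \mathrm{Pre}_t(r,Y)=\{x\mid E(x,r,Y)>t\}.$$

A partition $\mathbb P$ of $V$ is *$t$-stable* if all the sets $\{x\mid L(x)(p)>t\}$ and $\mathrm{Pre}_t(r,Y)$, for $p\in\Sigma_V$, $r\in\Sigma_E$ and $Y\in\mathbb P$, are unions of components of $\mathbb P$. The next lemma is from [15]. We include a proof for completeness.

**Lemma 4.1.** *A fuzzy equivalence $F$ on $V$ is a fuzzy auto-bisimulation of $G$ iff its $t$-cut partition is $t$-stable for every $t\in[0,1)$.*

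*Proof.* By (1), condition (2) says that no $t<F(x,x')$ separates $L(x)(p)$ and $L(x')(p)$. This is the stability requirement on vertex labels.

Since $V$ is finite, (3) says that $F(x,x')\otimes E(x,r,y)\le\max_{y'}\big(E(x',r,y')\otimes F(y,y')\big)$. Equivalently, for every $t$, if $F(x,x')>t$ and $E(x,r,y)>t$, then $E(x',r,Y)>t$, where $Y$ is the component of $y$ in the $t$-cut partition. This is the stability requirement on edges. Condition (4) follows from (3) by symmetry. ∎

Call a subset of $V$ *$t$-closed* if it is a union of components of $\mathbb P_t$. Boolean combinations of $t$-closed sets are $t$-closed, and a $t$-closed set is $\tau$-closed for every $\tau\in[t,1)$. Applying Lemma 4.1 to $Z$ gives the following.

**Corollary 4.2.** *Each set $\{x\mid L(x)(p)>t\}$ is $t$-closed. If a non-empty set $Y$ is $t$-closed, then so is $\mathrm{Pre}_t(r,Y)$.*

A *run* maintains a threshold $t$ and a partition $\mathbb P$. It starts with $t=0$ and $\mathbb P=\{V\}$, and while $t<1$ it makes moves of two kinds.

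- A *split* divides a component of $\mathbb P$ into two non-empty $t$-closed sets.
- An *advance* raises $t$ to some $t'\in(t,1]$. It is allowed only if $\mathbb P$ is $\tau$-stable for all $\tau\in[t,t')$.

While $t<1$, all components of $\mathbb P$ are $t$-closed. A finite run is *complete* if it ends with $t=1$. Its splits form a split tree, in which the degree of an inner node is the threshold at which it was split.

**Theorem 4.3.** *The split tree of every complete run represents $Z$. In particular, the run makes exactly $k-1$ splits.*

*Proof.* Let $F$ be the represented fuzzy equivalence, and let $\tau\in[0,1)$. Exactly one advance, from $t$ to $t'$, has $t\le\tau<t'$. The splits before it have thresholds at most $\tau$, and those after it have thresholds greater than $\tau$. By Lemma 3.1, the partition at this advance is the $\tau$-cut partition of $F$. It is $\tau$-stable because the advance is allowed. Lemma 4.1 now gives $F\le Z$.

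Conversely, if $F(x,x')=t<1$, then a split put $x$ and $x'$ into disjoint $t$-closed sets. Hence $Z(x,x')\le t$, and so $Z\le F$. ∎

**Example 4.4.** Let $V=\{1,2,3,4\}$, with one vertex label, whose degrees are $1,1,0.5,0.9$, and one edge label $r$. Let the edges $1\to3$, $1\to4$, $2\to3$ and $2\to4$ have degrees $0.2$, $0.8$, $0.7$ and $0.4$.

A run can split $V$ into $\{1,2\}$ and $\{3,4\}$ at threshold $0$, and then advance directly to $0.5$. There the vertex label splits $\{3,4\}$, and $\mathrm{Pre}_{0.5}(r,\{4\})=\{1\}$ splits $\{1,2\}$. An advance to $1$ completes the run. The run never stops at an edge degree.

Recording the split tree costs constant time per split. By Lemma 3.1 and Theorem 4.3, it remains only to carry out a complete run quickly.

## 5. Implementation Details and Complexity Analysis: Sparse Graphs

We first turn each vertex label $p$ into a fresh edge label that is used only on loops, with $E(x,p,x)=L(x)(p)$. Then $\mathrm{Pre}_t(p,Y)=\{x\in Y\mid L(x)(p)>t\}$, so the $t$-stable partitions do not change. By Lemma 4.1, neither does $Z$. In this section we may therefore assume that there are no vertex labels and at most $N$ edges.

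### 5.1. Data Structures

An edge is *live* if its degree exceeds $t$. The *weight* $\omega(x)$ of a vertex is one plus the number of all edges entering it. The weight of a set is the sum of the weights of its members, so $\omega(V)\le N$.

As in [18], we keep a second partition $\mathbb Q$, which $\mathbb P$ refines. We store the following.

- Each component of $\mathbb P$ has a number, a doubly linked list of vertices, its size, its weight, and a reference to the component of $\mathbb Q$ containing it.
- Each vertex has a reference to its component of $\mathbb P$ and a list of its incoming edges.
- Each component of $\mathbb Q$ has a list of the components of $\mathbb P$ inside it. It is *compound* if there are at least two. The compound components are kept in a list.
- For $Y\in\mathbb Q$ and $x\in\mathrm{Pre}_t(r,Y)$, a *record* $\langle x,r,Y\rangle$ counts the live $r$-edges from $x$ into $Y$. Each live edge points to its record.

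To *delete* an edge is to mark it and decrement its record. Records with count zero are removed.

The operation $\mathsf{Split}(U)$ replaces each $B\in\mathbb P$ with $\emptyset\ne B\cap U\ne B$ by $B\cap U$ and $B\setminus U$. It moves only vertices of $U$ and takes time $O(1+|U|)$. If $U$ is $t$-closed, these are splits of a run.

We maintain the invariant

> **(I)** For all $r\in\Sigma_E$ and $Y\in\mathbb Q$, the set $\mathrm{Pre}_t(r,Y)$ is a union of components of $\mathbb P$.

A state is *settled* if (I) holds and $\mathbb P=\mathbb Q$. In a settled state, $\mathbb P$ is $t$-stable.

### 5.2. The Algorithm

The procedure $\mathsf{Stabilize}$ is the Paige–Tarjan loop with weights. It repeats the following steps while $\mathbb Q$ has a compound component $Y$.

1. Let $X$ be the lighter of the first two components of $\mathbb P$ inside $Y$. In $\mathbb Q$, replace $Y$ by $X$ and $Y\setminus X$.
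2. For each label $r$ of a live edge entering $X$, compute $U_r=\mathrm{Pre}_t(r,X)$ and $U'_r=U_r\setminus\mathrm{Pre}_t(r,Y\setminus X)$.
3. Apply $\mathsf{Split}$ to each of these sets.

**Lemma 5.1.** *If (I) holds, then $\mathsf{Stabilize}$ makes only allowed splits and ends in a settled state. An iteration takes time $O(\omega(X))$, and $\omega(X)\le\omega(Y\setminus X)$.*

*Proof.* The sets $X$ and $Y\setminus X$ are $t$-closed. By Corollary 4.2, so are $U_r$ and $U'_r$. Since $\mathrm{Pre}_t(r,Y\setminus X)=\mathrm{Pre}_t(r,Y)\setminus U'_r$, step 3 restores (I). Every iteration strictly refines $\mathbb Q$, so the loop ends.

For step 2, scan the edges entering $X$. Move each live one from its record $\langle x,r,Y\rangle$ to a new record $\langle x,r,X\rangle$, reached by a temporary pointer from the old record. The old record now serves for $Y\setminus X$, and its count becomes zero exactly when $x\in U'_r$. Grouping the new records by label gives all the sets, whose total size is $O(\omega(X))$. The weight inequality follows from the choice of $X$. ∎

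To avoid sorting, we try to delete many edges at once. In a settled state, a *slice* is a non-empty set $S$ that consists of all edges with degrees in $(t,u]$, where $u<1$ is the largest degree in $S$. The slice is *quiet* if $\mathbb P$ is $\tau$-stable for every $\tau\in[t,u]$. A record $\langle x,r,Y\rangle$ *expires* if all its edges lie in $S$, that is, if $t<E(x,r,Y)\le u$.

**Lemma 5.2.** *In time $O(|S|)$ one can list the expiring records and decide whether $S$ is quiet.*

*Proof.* Fix $B,Y\in\mathbb P$ and a label $r$, and consider the values $E(x,r,Y)$ for $x\in B$. By $t$-stability, either all of them exceed $t$ or none does. Consider the condition

> (∗) if one of these values lies in $(t,u]$, then all of them are equal.

If (∗) holds, the values are all at most $t$, all greater than $u$, or all equal. Then no $\tau\in[t,u]$ separates two of them. If (∗) fails, their minimum lies in $(t,u]$ and separates two of them. Thus $S$ is quiet iff (∗) holds for all $B,r,Y$.

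In one pass over $S$, compute for each record met the number of its edges in $S$ and their largest degree. This identifies the expiring records and their values $E(x,r,Y)$. Group these records by $\langle B,r,Y\rangle$, where $B$ is the component of $x$. Condition (∗) holds everywhere iff each group has $|B|$ members, all with the same value. ∎

The procedure $\mathsf{Process}(S)$ does nothing if $S$ is empty. Otherwise, let $u$ be the largest degree in $S$. The procedure executes the first applicable case.

1. *$S$ is quiet.* Set $t:=u$ and delete the edges of $S$.
2. *All degrees in $S$ equal $u$.* Compute the non-empty sets $D(r,Y)=\{x\mid\langle x,r,Y\rangle\text{ expires}\}$. Set $t:=u$, delete the edges of $S$, apply $\mathsf{Split}$ to each of these sets, and call $\mathsf{Stabilize}$.
3. *Otherwise.* Find a median degree $d$ of $S$. Call $\mathsf{Process}$ on the edges of $S$ with degree less than $d$, then on those with degree $d$, and then on those with degree greater than $d$.

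**Algorithm 1.**

1. Set $t:=0$ and $\mathbb P:=\mathbb Q:=\{V\}$, and create the records.
2. Apply $\mathsf{Split}$ to $\mathrm{Pre}_0(r,V)$ for every label $r$, and call $\mathsf{Stabilize}$.
3. Call $\mathsf{Process}$ on the set of edges with degree less than $1$.
4. Set $t:=1$ and convert the split tree into a fuzzy partition.

**Lemma 5.3.** *When called on a slice in a settled state, $\mathsf{Process}$ makes only allowed moves and ends in a settled state with threshold $u$.*

*Proof.* We use induction on $|S|$, and write $t$ for the threshold at the time of the call. Case 1 follows from the definition of a quiet slice.

In case 2, no edge has its degree in $(t,u)$. Hence $t$-stability implies $\tau$-stability for all $\tau\in[t,u)$, and the advance is allowed. The set $D(r,Y)=\mathrm{Pre}_t(r,Y)\setminus\mathrm{Pre}_u(r,Y)$ is $u$-closed by Corollary 4.2, so the splits are allowed. After them, $\mathrm{Pre}_u(r,Y)=\mathrm{Pre}_t(r,Y)\setminus D(r,Y)$ is a union of components. Thus (I) holds, and Lemma 5.1 applies.

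In case 3, all three sets are smaller than $S$. By induction, each is either empty or a slice in a settled state when its turn comes. ∎

### 5.3. Complexity Analysis

**Theorem 5.4.** *Algorithm 1 computes the fuzzy partition of $Z$ in time $O(N\log(k+1))$.*

*Proof.* Step 2 makes allowed splits and reaches a settled state, by Corollary 4.2 and Lemma 5.1. Lemma 5.3 covers step 3. After it, every live edge has degree $1$, so the last advance is allowed. The run is complete, and correctness follows from Theorem 4.3. The work outside the two procedures is $O(N)$.

Consider an iteration of $\mathsf{Stabilize}$. Both $X$ and $Y\setminus X$ are unions of components of the final partition. Let $W$ be one of the two that contains at most half of the final components inside $Y$. By Lemma 5.1, the iteration costs $O(\omega(W))$. Charge $O(\omega(x))$ to each $x\in W$. Whenever $x$ is charged, the number of final components inside its component of $\mathbb Q$ is at least halved. So $x$ is charged at most $\log k$ times, and all the iterations together cost $O(N\log k)$.

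Apart from its subcalls, a call of $\mathsf{Process}$ costs $O(1+|S|)$. Say that a call *branches* if it executes case 3. Charging each recursive call to its parent, we need only bound the sum of $|S|$ over the branching calls.

Some split occurs during every branching call. Otherwise $\mathbb P$ would stay fixed during the call. By Lemma 5.3 it would then be $\tau$-stable for all $\tau\in[t,u]$, and $S$ would be quiet.

Calls at the same recursion depth occupy disjoint periods of time and have disjoint sets $S$. Hence at most $k-1$ calls branch at each depth. The middle subcall in case 3 never branches, so a branching call at depth $j$ has $|S|\le N/2^j$. The required sum is therefore at most

$$\sum_{j\ge0}\min\{N,\;kN/2^j\}\le N(\lceil\log k\rceil+2).\qquad∎$$

## 6. Implementation Details and Complexity Analysis: Dense Graphs

We return to the original graph, with its vertex labels. We store $E$ and $L$ as matrices, which takes time $O(an^2+bn)$. Put $s=an$ and $q=\lceil\sqrt n\,\rceil$.

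### 6.1. Data Structures

**Rows and pointers.** Each component $Y\in\mathbb P$ is stored as an array in increasing order of vertex numbers. A *cell* is any triple $\langle x,r,y\rangle$, and its *value* is $E(x,r,y)$. There are $sn$ cells.

For each of the $s$ pairs $\langle x,r\rangle\in V\times\Sigma_E$, the cells $\langle x,r,y\rangle$ with $y\in Y$, in the order of the array, form a *row of $Y$*. Rows are accessed through the matrix and are not copied. Each row has a pointer, and the cells before it are *discarded*. Initially no cell is discarded. A discarded cell will always have value at most $t$.

When $Y$ is split, we leave the set of discarded cells unchanged. These cells still form a prefix of every new row. To compute the new pointers, tabulate how many vertices of each prefix of $Y$ go to each part, and look up each old pointer in this table. This takes time $O(|Y|+s)=O(s)$.

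**Columns.** A *column* is a function $c:V\to[0,1]$, stored as an array. It is *valid* if $\{x\mid c(x)>\tau\}$ is $\tau$-closed for every $\tau\in[0,1)$. We keep a growing list $\mathcal C$ of columns and define

$$\delta(x,x')=\min_{c\in\mathcal C}\,(c(x)\Leftrightarrow c(x')).$$

A number that separates $c(x)$ and $c(z)$ also separates $c(x)$ and $c(y)$, or $c(y)$ and $c(z)$. So by (1), $\delta$ is a fuzzy equivalence.

Two vertices are *neighbors* if they are consecutive in the array of a component. For each pair of neighbors we store $\delta(x,x')$, called their *gap*. By transitivity, the least gap equals the least value of $\delta$ on pairs that lie in a common component.

**Batches.** A split creates new neighbors, and scanning all of $\mathcal C$ for each new pair would be too slow. We therefore cut $\mathcal C$ into consecutive *batches* of $q$ columns, and preprocess each batch when it becomes full. The preprocessing builds a two-level string B-tree [9] on implicitly given words, using a linear blind search in the manner of [8].

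**Lemma 6.1.** *Columns $c_1,\dots,c_q$ can be preprocessed in time $O(nq)$ so that, for any $x,x'\in V$, the value $\min_i(c_i(x)\Leftrightarrow c_i(x'))$ can be found in constant time.*

*Proof.* A *position* is a pair $\langle d,i\rangle$, where $d$ is a value occurring in the batch and $1\le i\le q$. Order the positions lexicographically. Let $w(x)$ be the binary word, indexed by positions, whose bit at $\langle d,i\rangle$ is $1$ iff $c_i(x)>d$. Neither the words nor the ordered set of positions is ever constructed. Reading one bit, or comparing two positions, takes constant time.

Let $\Delta(u,v)$ be the first position at which the words $u$ and $v$ differ, or $\infty$ if $u=v$. If $w(x)\ne w(x')$, then by (1),

$$\Delta(w(x),w(x'))=\min\{\langle c_i(x)\Leftrightarrow c_i(x'),\,i\rangle\mid c_i(x)\ne c_i(x')\}.\tag{5}$$

So $\Delta$ can be evaluated in time $O(q)$. The value sought in the lemma is its first coordinate, or $1$ if the words are equal. For any lexicographically sorted words $z_1<\dots<z_\nu$, we have the standard identity

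$$\Delta(z_i,z_j)=\min_{i\le e<j}\Delta(z_e,z_{e+1})\qquad(i<j).\tag{6}$$

*Locating a word.* Suppose we are given such a sorted list, with the values of $\Delta$ on consecutive words. We show how to compare a new word $w$ with all the $z_i$ in total time $O(\nu+q)$.

Observe that if $u\ne v$ and $w$ agrees with $u$ at the position $\Delta(u,v)$, then $\Delta(w,u)\ge\Delta(w,v)$. Indeed, in this case $\Delta(w,v)\le\Delta(u,v)$, so all three words agree before $\Delta(w,v)$.

Start with $j=1$. For $i=2,\dots,\nu$, read the bit of $w$ at $\Delta(z_j,z_i)$, and set $j:=i$ if it agrees with $z_i$. By (6), this position is available as a running minimum. By the observation, $z_j$ always maximizes $\Delta(w,\cdot)$ among the words seen so far.

At the end, compute $\pi=\Delta(w,z_j)$ by (5). If $\pi=\infty$, then $w=z_j$ and we are done. Otherwise the bit at $\pi$ tells how $w$ compares with $z_j$. For all $i\ne j$, compute $\pi_i=\Delta(z_i,z_j)$ by running minima outwards from $j$. There are three cases.

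- If $\pi_i<\pi$, then $w$ agrees with $z_j$ up to and including $\pi_i$. So $w$ compares with $z_i$ as $z_j$ does.
- If $\pi_i>\pi$, then $z_i$ agrees with $z_j$ up to and including $\pi$. So $w$ compares with $z_i$ as it does with $z_j$.
- If $\pi_i=\pi$, then $w$ and $z_i$ agree up to and including $\pi$, because the words are binary. This contradicts the choice of $j$.

*Sorting the words.* Insert the words $w(x)$ one at a time into a sorted list, storing equal words only once. Keep the list in consecutive chunks, and halve a chunk when it reaches $2q$ words. There are at most $\max\{1,n/q\}\le q$ chunks. Keep also the list of the first words of the chunks. In all these lists, store $\Delta$ for consecutive words.

To insert $w$, locate it among the first words. Take the last chunk whose first word is at most $w$, or the first chunk if there is none, and locate $w$ in that chunk. The insertion and a possible halving create $O(1)$ new consecutive pairs, which are evaluated by (5). An insertion thus costs $O(q)$, and all of them cost $O(nq)$.

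*Answering queries.* Record the rank of each $w(x)$, and compute $\Delta$ for all consecutive words of the final list. Tabulate the minima of these values over all intervals whose length is a power of two [1]. This takes time $O(nq+n\log n)=O(nq)$. Every interval is a union of two tabulated ones, so (6) answers a query in constant time. ∎

If $|\mathcal C|\le M$, we can now evaluate $\delta(x,x')$ in time

$$O(M/q+q),\tag{7}$$

by querying the full batches and scanning the fewer than $q$ remaining columns.

### 6.2. The Algorithm

Recomputing all the values $E(x,r,Y)$ after each split would be too costly. We compute them only up to a *horizon* $h(Y)$. The horizon is low enough that this takes time $O(s)$, and high enough that $s$ cells can be discarded if the run later has to stop there.

The procedure $\mathsf{Examine}(Y)$ is called only when $t<1$. It has three steps.

1. In each row of $Y$, move the pointer forward while the next cell exists and has value at most $t$.
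2. Define the *key* of a remaining cell to be the largest value in its row from the pointer up to and including that cell. Regard each row as followed by infinitely many dummy cells with key $1$. Let $h(Y)$ be the $s$-th smallest key in the rows of $Y$, counted with multiplicity.
3. For each $r\in\Sigma_E$, append to $\mathcal C$ the column
$$c_r(x)=\min\{h(Y),\,\max\{t,\,E(x,r,Y)\}\}.$$

Steps 2 and 3 do not move the pointers.

**Lemma 6.2.** *A call $\mathsf{Examine}(Y)$ for a $t$-closed component $Y$ has the following properties.*

1. *We have $h(Y)>t$. If $h(Y)<1$, then at least $s$ non-discarded cells in the rows of $Y$ have value at most $h(Y)$.*
2. *Each new column $c_r$ is valid and has all its values at least $t$. For $t\le\tau<h(Y)$, we have $\{x\mid c_r(x)>\tau\}=\mathrm{Pre}_\tau(r,Y)$.*
3. *After step 1, the horizon and the new columns can be computed in time $O(s)$.*

*Proof.* After step 1, the first remaining cell of a row, if there is one, has value greater than $t$. Hence all keys exceed $t$. At least $s$ keys are at most $h(Y)$, and if $h(Y)<1$, none of them belongs to a dummy cell. The value of a cell is at most its key. This proves the first assertion.

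The set $\{x\mid c_r(x)>\tau\}$ equals $V$ for $\tau<t$, equals $\mathrm{Pre}_\tau(r,Y)$ for $t\le\tau<h(Y)$, and is empty for $\tau\ge h(Y)$. In the middle case $Y$ is $\tau$-closed, so Corollary 4.2 applies. This proves the second assertion.

The keys along a row are non-decreasing, and each is obtained from the preceding one in constant time. Selection from sorted sequences therefore finds $h(Y)$ in time $O(s)$.

To compute $c_r(x)$, scan the real cells of the corresponding row from its pointer. Stop at the first value that is at least $h(Y)$. If there is one, then $c_r(x)=h(Y)$. Otherwise $c_r(x)$ is the maximum of $t$ and the scanned values, since discarded cells have values at most $t$. Every scanned cell other than a stopping cell has key less than $h(Y)$. There are fewer than $s$ such cells in all the rows together, and at most $s$ stopping cells. ∎

**Algorithm 2.** The gaps are updated whenever a column is appended or a component is split.

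1. Set $t:=0$ and $\mathbb P:=\{V\}$. Let $\mathcal C$ consist of the columns $x\mapsto L(x)(p)$ for $p\in\Sigma_V$. Call $\mathsf{Examine}(V)$.
2. Let $g$ be the least gap, or $1$ if there are no neighbors. Let $h=\min_{Y\in\mathbb P}h(Y)$. Set $t:=\min\{g,h\}$.
3. If $t=1$, convert the split tree into a fuzzy partition and stop.
4. If $t=h$, call $\mathsf{Examine}(Y)$ for one component $Y$ with $h(Y)=t$, and go to step 2.
5. Otherwise $t=g$. Choose neighbors $x,x'$ with gap $t$, and a column $c\in\mathcal C$ with $(c(x)\Leftrightarrow c(x'))=t$. Split their component $B$ into $B_1=\{y\in B\mid c(y)>t\}$ and $B_2=B\setminus B_1$. Call $\mathsf{Examine}(B_1)$ and $\mathsf{Examine}(B_2)$, and go to step 2.

**Lemma 6.3.** *Algorithm 2 carries out a complete run and calls $\mathsf{Examine}$ fewer than $3n$ times.*

*Proof.* We show that, whenever step 2 is reached, all earlier moves were allowed and:

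- (i) all columns of $\mathcal C$ are valid;
- (ii) $\delta(x,x')\ge t$ for all $x,x'$ in a common component;
- (iii) each $Y\in\mathbb P$ was last examined at a threshold at most $t$, and $h(Y)\ge t$.

These statements hold after step 1, by Corollary 4.2 and Lemma 6.2.

Suppose they hold on reaching step 2, and let $t'=\min\{g,h\}$. By (ii) and (iii), $t'\ge t$. Let $\tau\in[t,t')$. Since $\tau<g$, equation (1) shows that $\{x\mid c(x)>\tau\}$ is a union of components for every $c\in\mathcal C$. These sets include all the sets $\{x\mid L(x)(p)>\tau\}$. Since $\tau<h$, statement (iii) and Lemma 6.2(2) show that they also include $\mathrm{Pre}_\tau(r,Y)$ for all $r$ and all $Y\in\mathbb P$. Thus $\mathbb P$ is $\tau$-stable. Step 2 therefore either leaves $t$ unchanged or makes an allowed advance. By the choice of $t'$, it preserves (i)–(iii).

In step 5, the threshold $t<1$ separates $c(x)$ and $c(x')$, so $B_1$ and $B_2$ are non-empty. They are $t$-closed by (i), so the split is allowed. Splitting preserves (i) and (ii). By Lemma 6.2, the examinations in steps 4 and 5 establish (iii) for the examined components. They append only valid columns with values at least $t$, which preserves (i) and (ii).

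Step 5 is executed at most $n-1$ times. When step 4 examines $Y$, we have $t=h(Y)<1$, and the pointers of $Y$ have not moved since its previous examination. At least $s$ real cells had keys at most $h(Y)$ in that examination. By the definition of keys, these cells form initial segments of the remaining parts of their rows, and their values are at most $t$. All of them are now discarded. There are $sn$ cells, and discarded cells stay discarded, so step 4 is executed at most $n$ times.

Hence the algorithm stops with $t=1$, after at most $1+2(n-1)+n$ examinations. ∎

### 6.3. Complexity Analysis

**Theorem 6.4.** *Algorithm 2 computes the fuzzy partition of $Z$ in time $O(an^2+bn)$.*

*Proof.* Correctness follows from Lemma 6.3 and Theorem 4.3. By Lemma 6.3, there are $O(n)$ iterations, and the number of columns is at most $M=3an+b$. We show that each kind of work costs $O(nM)$.

- Moving the pointers costs $O(s)$ per examination plus $O(1)$ per discarded cell. The total is $O(sn)$.
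- Computing horizons and columns costs $O(s)$ per examination, by Lemma 6.2(3).
- When a column is appended, each gap is updated in constant time. The total is $O(nM)$.
- Preprocessing the batches costs $O((M/q)\cdot nq)=O(nM)$, by Lemma 6.1.
- Step 2 costs $O(n)$ per iteration.
- In step 5, finding $c$ costs $O(M)$, and building the new arrays and pointers costs $O(s)$.

It remains to account for the gaps after a split. Pairs that stay neighbors keep their gaps. Suppose that $|B_1|\le|B_2|$, the other case being symmetric. There are fewer than $|B_1|$ pairs of neighbors in $B_1$. Each new pair of neighbors in $B_2$ encloses a vertex of $B_1$ in the array of $B$, and different pairs enclose different vertices. So at most $2|B_1|$ gaps have to be computed.

A vertex lies in the smaller part of a split at most $\log n$ times. Hence at most $2n\log n$ gaps are computed in this way. By (7), they cost

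$$O\big(n\log n\cdot(M/\sqrt n+\sqrt n)\big)=O(nM+n^2).$$

Finally, $n^2\le sn\le nM=O(an^2+bn)$. ∎

### 6.4. The Combined Bound

Run Algorithms 1 and 2 in alternate steps, and stop when either finishes. This gives the main result.

**Theorem 6.5.** *In the model of Section 2.3, the fuzzy partition of the greatest fuzzy auto-bisimulation of a finite fuzzy graph under the Gödel semantics can be computed deterministically in time*

$$O\big(\min\{N\log(k+1),\;an^2+bn\}\big).$$

*For a fixed signature, this is $O(\min\{(m+n)\log(k+1),\,n^2\})$.*

The bound is tight at both ends of the range of $m$.

**Proposition 6.6.** *Fix a signature with one vertex label and one edge label. In the model of Section 2.3, every deterministic algorithm that computes the fuzzy partition of $Z$ needs:*

1. *time $\Omega(n\log(k+1))$ on some graph with $n$ vertices, no edges and $k$ leaves in its fuzzy partition, for all $1\le k\le n$;*
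2. *time $\Omega(n^2)$ on some graph with $n$ vertices and $n^2$ edges, for all $n\ge2$.*

*Proof.* For the first assertion, writing the output takes time $\Omega(n)$, so assume $k\ge2$. Let the degrees of the vertex label be given by a surjection $f:V\to\{1/k,2/k,\dots,1\}$. There are at least $k!\,k^{n-k}\ge k^{n/2}$ such surjections.

Here $Z(x,x')=(f(x)\Leftrightarrow f(x'))$, and $f^{-1}(i/k)$ is a leaf at depth $\min\{i,k-1\}$. Even without its degrees, the output tree therefore determines $f$ up to exchanging the two largest values. Inputs on which all comparisons have the same outcomes give the same tree, apart from degrees. A comparison has at most three outcomes, so some input needs at least $\log_3(k^{n/2}/2)$ comparisons.

For the second assertion, give all $n^2$ edges the degree $1/2$, and let $L$ be zero. Then $Z$ is constantly $1$. If the degree of one edge $\langle x,r,y\rangle$ is raised to $1$, then $\mathrm{Pre}_{1/2}(r,V)=\{x\}$, and $Z$ changes by Corollary 4.2. Hence every degree must be read. ∎

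## 7. Computing Fuzzy Bisimulations

Let $G_1$ and $G_2$ be finite fuzzy graphs with the same signature and disjoint vertex sets $V_1$ and $V_2$, of sizes $n_1$ and $n_2$. In this section, $n$, $N$, $k$ and $Z$ refer to their disjoint union $G$. We use the reduction of [15].

**Theorem 7.1.** *In the model of Section 2.3, the matrix of the greatest fuzzy bisimulation between $G_1$ and $G_2$ under the Gödel semantics can be computed deterministically in time*

$$O\big(\min\{N\log(k+1),\;an^2+bn\}+n_1n_2\big).$$

*For a fixed signature, this is $O(n^2)$.*

*Proof.* No edge of $G$ joins $V_1$ and $V_2$. So by Definition 2.1, the restriction of $Z$ to $V_1\times V_2$ is a fuzzy bisimulation between $G_1$ and $G_2$. Conversely, any fuzzy bisimulation between them, extended by zeros, is a fuzzy auto-bisimulation of $G$ and hence is at most $Z$. The restriction is therefore the greatest one.

Compute a split tree representing $Z$ as for Theorem 6.5. Traverse it from the leaves upwards, forming by concatenation the lists $B\cap V_1$ and $B\cap V_2$ for each node $B$. At a leaf $B$, write $1$ in the entries of $(B\cap V_1)\times(B\cap V_2)$. At an inner node with children $B'$ and $B''$, write its degree in the entries of $(B'\cap V_1)\times(B''\cap V_2)$ and $(B''\cap V_1)\times(B'\cap V_2)$. Empty products are skipped in constant time, and each entry is written once. The traversal costs $O(n+n_1n_2)$. ∎

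For a fixed signature and $n_1=\Theta(n_2)$, this running time is linear in the size of the output matrix.

## 8. Conclusions

For a fixed signature, the fuzzy partition of the greatest fuzzy auto-bisimulation under the Gödel semantics can be computed in time $O(\min\{(m+n)\log(k+1),\,n^2\})$. The greatest fuzzy bisimulation between two graphs can be computed in time $O(n^2)$. Neither bound involves the number of distinct degrees.

Our lower bounds cover $m=O(n)$ and $m=\Theta(n^2)$ in the comparison model. We do not determine the optimal running time at intermediate densities.

## References

1. M. A. Bender, M. Farach-Colton. The LCA problem revisited. *LATIN 2000*.
2. C. Berkholz, P. Bonsma, M. Grohe. Tight lower and upper bounds for the complexity of canonical colour refinement. arXiv:1509.08251.
3. C. Bessière. Arc-consistency and arc-consistency again. *Artificial Intelligence* 65, 1994.
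4. M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan. Time bounds for selection. *J. Comput. Syst. Sci.* 7, 1973.
5. J. Cai, R. Paige. Using multiset discrimination to solve language processing problems without hashing. *Theoret. Comput. Sci.* 145, 1995.
6. P. M. Camerini. The min-max spanning tree problem and some extensions. *Inform. Process. Lett.* 7, 1978.
7. M. Ćirić, J. Ignjatović, I. Jančić, N. Damljanović. Algorithms for computing the greatest simulations and bisimulations between fuzzy automata. arXiv:1103.5078.
8. D. E. Ferguson. Bit-Tree: a data structure for fast file processing. *Commun. ACM* 35, 1992.
9. P. Ferragina, R. Grossi. The string B-tree: a new data structure for string search in external memory and its applications. *J. ACM* 46, 1999.
10. G. N. Frederickson. An optimal algorithm for selection in a min-heap. *Inform. Comput.* 104, 1993.
11. J. F. Groote, J. Martens, E. P. de Vink. Lowerbounds for bisimulation by partition refinement. arXiv:2203.07158.
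12. J. Hopcroft. An $n\log n$ algorithm for minimizing states in a finite automaton. In *Theory of Machines and Computations*, 1971.
13. H. Kaplan, L. Kozma, O. Zamir, U. Zwick. Selection from heaps, row-sorted matrices and $X+Y$ using soft heaps. arXiv:1802.07041.
14. D. R. Morrison. PATRICIA: practical algorithm to retrieve information coded in alphanumeric. *J. ACM* 15, 1968.
15. L. A. Nguyen. Computing the fuzzy partition corresponding to the greatest fuzzy auto-bisimulation of a fuzzy graph-based structure. arXiv:2107.08542, 2021.
16. L. A. Nguyen. Computing markings for fuzzy minimax nets over the Gödel structure. arXiv:2607.15494, 2026.
17. L. A. Nguyen, D. X. Tran. Computing fuzzy bisimulations for fuzzy structures under the Gödel semantics. *IEEE Trans. Fuzzy Syst.* 29, 2021.
18. R. Paige, R. E. Tarjan. Three partition refinement algorithms. *SIAM J. Comput.* 16, 1987.
19. T. Sanada, R. Kojima, Y. Komorida, K. Muroya, I. Hasuo. Explicit Hopcroft's trick in categorical partition refinement. arXiv:2307.15261.
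20. J. P. Spinrad. Doubly lexical ordering of dense 0–1 matrices. *Inform. Process. Lett.* 45, 1993.
21. A. Valmari. Bisimilarity minimization in $O(m\log n)$ time. *Petri Nets 2009*.
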